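\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ralg}{\R_{\rm alg}}
\newcommand{\Rexp}{\R_{\exp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Likelihood selection among closed-form estimators in exponential families: Sharp limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
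\maketitle

\begin{abstract}
\cite{VS} estimate the parameters of McKay's bivariate gamma distribution by computing closed-form estimators on a grid of two tuning parameters and keeping the one with the largest likelihood. We determine what procedures of this kind can achieve in an exponential family. By a closed form we mean a function of the sample size, the tuning parameters and a fixed finite set of sample means with finite variance, definable in an o-minimal structure. This covers formulas built from arithmetic, roots, exponentials, logarithms and case distinctions. At almost every parameter value the answer is governed by an integer $\tau$, which for algebraic formulas is the transcendence degree of the mean-value map. With fewer than $\tau$ tuning parameters, no selection rule is asymptotically efficient, and for algebraic formulas $\tau$ tuning parameters suffice. With a fixed number $K$ of candidates, and means that identify the parameter, the sharp lower bound for the mean limiting likelihood deficit is the optimal $K$-point quantization error of a Gaussian vector of rank $\tau$. For $\tau\geqslant1$ it has order $K^{-2/\tau}$. For the $p$-variate gamma distribution we prove that $\tau=p$, with or without exponentials and logarithms. The first family of Vila and Saulo attains this number: profiled over all values of its tuning parameters, it returns exactly the maximum likelihood estimate for almost every sample of size $n\geqslant2$.
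\end{abstract}

\smallskip
\noindent
{\small {\bfseries Keywords.} Closed-form estimators $\cdot$ McKay's bivariate gamma distribution $\cdot$ Profile likelihood $\cdot$ Convolution theorem $\cdot$ Vector quantization $\cdot$ O-minimal structures.}
\\
{\small{\bfseries Mathematics Subject Classification (2020).} MSC 62F12 $\cdot$ MSC 62F10 $\cdot$ MSC 03C64.}

\tableofcontents

\section{Introduction}

The bivariate gamma distribution of \cite{McKay} and its $p$-variate version \citep{MM} are exponential families whose likelihood equations contain the digamma function. Since the work of \cite{YC} on the univariate case, many explicit substitutes for the maximum likelihood (ML) estimator have been found. Examples are those of \cite{Zhao} and \cite{Nawa} for McKay's model and the Stein estimators of \cite{Ebner}. Each is a simple function of a few sample means. Recent work compares the variances of particular formulas \citep{OT} or treats regimes in which the shape grows \citep{TZ}. Efficiency at a fixed parameter value is usually recovered by a second step that evaluates special functions \citep{Ebner,Kim}.

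\cite{VS} took another route. They built a family of closed-form estimators indexed by two tuning parameters $(r,s)$, and selected the member with the largest likelihood on a grid. In their simulations the selected estimator is nearly as accurate as ML. Their limit theorems, however, concern a fixed member of the family. To our knowledge there is no theory for the selected estimator. Can selection make closed forms efficient? How many tuning parameters does this take, and what is the best that $K$ grid points can do?

We answer these questions for an arbitrary minimal exponential family. The candidates may be any closed-form functions, in the sense of Section~\ref{sec:families}, of the sample size, the tuning parameters and a fixed finite set of sample means with finite variance. They need not be smooth, asymptotically normal or even consistent. To the model we attach an integer $\tau$ that does not depend on the sample means used. For algebraic formulas, it is the number of components of the mean-value map that are algebraically independent over the rational functions of the natural parameter. Our results are the following; the first two hold at almost every parameter value.
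\begin{enumerate}
\item With fewer than $\tau$ tuning parameters, no data-driven choice of them is efficient. For algebraic formulas, $\tau$ tuning parameters are enough (Theorem~\ref{th:dim}).
\item Suppose that the means identify the parameter. Selection among a fixed number $K$ of candidates is then asymptotically a $K$-point quantization of a Gaussian vector of rank $\tau$. The optimal quantization error is a sharp lower bound for the mean limiting likelihood deficit. For $\tau\geqslant1$ its exact order is $K^{-2/\tau}$ (Theorem~\ref{th:grid}).
\item The $p$-variate gamma distribution has $\tau=p$, even if exponentials and logarithms are allowed (Theorem~\ref{th:tau}). The first family of Vila and Saulo, with its $p$ tuning parameters left unrestricted, selects exactly the ML estimate for almost every sample of size $n\geqslant2$ (Theorem~\ref{th:exact}).
\end{enumerate}
Thus the two tuning parameters used for McKay's model are the fewest possible, and the grid over $(r,s)$ is a grid search for the ML estimate in coordinates that depend on the data.

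The lower bounds come from a convolution theorem for closed forms (Theorem~\ref{th:conv}). A formula cannot distinguish the model from the smallest closed-form set that contains it. All candidates therefore share one Gaussian error, and their relative positions are independent of that error. The statement is modelled on the theorem of \cite{Hajek}. Its proof uses the translation argument of \cite{Bahadur}, known from the almost everywhere convolution theorem \citep[Section 8.6]{vdV}. Applied to the enlarged set, that argument leaves an exceptional null set, which could contain the whole model. The new step is to exclude this by o-minimality. The projection that defines the common error is that of optimal moment estimation \citep{Hansen}, and the facts on quantization that we use are classical \citep{GL}.

Section~\ref{sec:hull} defines closed forms, the enlarged model and the integer $\tau$. Section~\ref{sec:large} proves the convolution theorem. Sections~\ref{sec:dim} and~\ref{sec:grid} apply it to continuous tuning parameters and to finite grids. Section~\ref{sec:gamma} treats the multivariate gamma distribution, and Section~\ref{sec:conclusion} concludes.

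\section{A closed-form extension of an exponential family}\label{sec:hull}

\subsection{Closed-form families of estimators}\label{sec:families}

Consider a random sample of size $n$ from a minimal exponential family
\begin{align*}
{\rm d}P_\theta=\exp\{\theta^\top T-\kappa(\theta)\}\,{\rm d}\nu,\qquad\theta\in\Theta,
\end{align*}
where $\Theta\subset\R^d$ is a connected open subset of the natural parameter space. Let $\mu=\nabla\kappa$ be the mean-value map and $I=\nabla^2\kappa$ the information matrix, and put $\|a\|^2=a^\top I(\theta)a$. Bars denote sample means. The log-likelihood is $l_n(\vartheta)=n\{\vartheta^\top\overline T-\kappa(\vartheta)\}$, with $\kappa=+\infty$ outside the natural parameter space. With probability tending to one, it is maximized at $\widehat\theta_n=\mu^{-1}(\overline T)$. An estimator $\widetilde\theta_n$ is \emph{efficient} at $\theta$ if $\sqrt n(\widetilde\theta_n-\widehat\theta_n)\to0$ in $P_\theta$-probability.

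Let $h=(h_1,\ldots,h_m)^\top$ be any measurable function of one observation such that $\E_\theta|h|^2<\infty$ on $\Theta$. We may list the components of $T$ first among those of $h$, and delete any component that is $\nu$-almost everywhere an affine function of the preceding ones. This loses no estimator. Then $T=J^\top h$, where $J$ consists of the first $d$ columns of the identity matrix, and $\Sigma=\Cov_\theta(h)$ is positive definite. The map $\eta(\theta)=\E_\theta[h]$ is analytic and injective, and
\begin{align}\label{eq:deriv}
D\eta=\Sigma J,\qquad J^\top\Sigma J=I.
\end{align}

We fix an o-minimal expansion of the real field, and \emph{definable} means definable in it with real constants. Two choices matter here. In $\Ralg$ the definable sets are the semialgebraic sets. This covers formulas made of arithmetic, roots of polynomials and case distinctions. The structure $\Rexp$, which is o-minimal by \cite{Wilkie}, also allows exponentials and logarithms.

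A \emph{closed-form family} is a definable set $\cC\subset\R^d\times\R^m\times(0,1]$. Writing $\cC(y,\varepsilon)\subset\R^d$ for its sections, the set of candidate estimates is
\begin{align*}
\cC_n=\cC(\overline h,n^{-1/2}).
\end{align*}
The family \emph{has $k$ tuning parameters} if every section has dimension at most $k$. It \emph{has $K$ members} if every section has at most $K$ points. For a definable $F$, the estimators $F(\overline h,n^{-1/2},t)$, $t\in\R^k$, form a family with $k$ tuning parameters. Any $K$ closed-form estimators form a family with $K$ members, once their sample means are pooled in $h$. We measure the loss of likelihood selection by the \emph{deficit}
\begin{align*}
\Delta_n=2\Big\{l_n(\widehat\theta_n)-\sup_{\vartheta\in\cC_n}l_n(\vartheta)\Big\}\in[0,\infty],
\end{align*}
which we set to zero when $\widehat\theta_n$ does not exist. If $\Delta_n$ is bounded in probability and $\widetilde\theta_n$ attains the supremum, then $\Delta_n=n\|\widetilde\theta_n-\widehat\theta_n\|^2+o_P(1)$.

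We use the following standard facts \citep[Chapters 3, 4, 6 and 7]{vdD}.
\begin{itemize}
\item[(F1)] A set described by a first-order formula in definable sets is definable.
\item[(F2)] A bounded definable function on $(0,1]$ has a limit at $0$.
\item[(F3)] A definable set is a finite disjoint union of $C^1$ cells. A cell of dimension $q$ is an embedded submanifold that is definably diffeomorphic to an open subset of $\R^q$. For a definable subset of a cell, being null in the cell, having empty relative interior and having smaller dimension are equivalent. A definable function on $\R^q$ is $C^1$ outside a closed null set.
\item[(F4)] If $A$ is definable and nonempty, then $\dim({\rm cl}(A)\setminus A)<\dim A$. Definable maps do not increase dimension. For such a map, the set $B$ of points whose fibre has dimension $e$ is definable, and its preimage has dimension $\dim B+e$.
\item[(F5)] If a definable $C^1$ map on a cell has rank at most $r$ at all points of a definable subset, the image of that subset has dimension at most $r$.
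\end{itemize}
Fact (F5) follows from (F3) by composing the map with a definable right inverse.

\subsection{The hull of the model}

Put $\Phi(\theta)=(\theta,\eta(\theta))\in\R^{d+m}$, and fix a probability measure on $\Theta$ equivalent to Lebesgue measure. For each $q=0,\ldots,d+m$, choose countably many cells of dimension at most $q$ whose preimages under $\Phi$ cover a set $\Theta^q$ of the largest possible probability. We may take these sets increasing in $q$, with $\Theta^{-1}=\emptyset$ and $\Theta^{d+m}=\Theta$. Splitting each $\Theta^q\setminus\Theta^{q-1}$ according to the cells, we obtain countably many disjoint Borel sets $\Theta_j$ that cover almost all of $\Theta$, and cells $\cH_j\supset\Phi(\Theta_j)$. By maximality,
\begin{align}\label{eq:hull}
B\text{ definable},\quad\dim B<\dim\cH_j
\quad\Longrightarrow\quad
\{\theta\in\Theta_j:\Phi(\theta)\in B\}\text{ is null}.
\end{align}
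We call $\cH_j$ the \emph{hull} of the model on $\Theta_j$. For $\theta\in\Theta_j$, let $\cV=\cV(\theta)\subset\R^d\times\R^m$ be the tangent space of $\cH_j$ at $\Phi(\theta)$.

Let $B$ be any definable set. The points of $B\cap\cH_j$ that are not relatively interior in $\cH_j$ form a set of smaller dimension than $\cH_j$. So, for almost every $\theta\in\Theta_j$,
\begin{align}\label{eq:local}
\Phi(\theta)\in B\quad\Longrightarrow\quad B\text{ contains a neighbourhood of }\Phi(\theta)\text{ in }\cH_j.
\end{align}
In particular, up to a null set, $\cV(\theta)$ does not depend on our choices. At a density point $\theta$ of $\Theta_j$ the range of $D\Phi(\theta)$ is tangent to $\cH_j$, and \eqref{eq:deriv} gives
\begin{align}\label{eq:contains}
(a,\Sigma Ja)\in\cV\qquad\text{for all }a\in\R^d.
\end{align}

The same construction with $h=T$ gives a subspace $\cV_0(\theta)\subset\R^{2d}$. We define, for almost every $\theta$,
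\begin{align*}
\tau=\tau(\theta)=\dim\cV_0(\theta)-d\in\{0,\ldots,d\}.
\end{align*}
This integer does not depend on $h$. By \eqref{eq:hull}, every definable $B\subset\R^{2d}$ satisfies
\begin{align}\label{eq:taumin}
d+\tau(\theta)\leqslant\dim B\quad\text{for almost every $\theta$ such that }(\theta,\mu(\theta))\in B.
\end{align}

In $\Ralg$ we can identify $\tau$. Let $\tau^*$ be the transcendence degree of the field $\R(\theta,\mu(\theta))$ over $\R(\theta)$. The polynomials that vanish on the graph of $\mu$ form an ideal $\mathfrak p$, which is prime because $\mu$ is analytic and $\Theta$ is connected. Let $\mathcal Y\subset\R^{2d}$ be its zero set. The dimension of a semialgebraic set is the Krull dimension of its ring of polynomial functions \citep[Section 2.8]{BCR}, so $\dim\mathcal Y=d+\tau^*$. For the same reason, a semialgebraic set of smaller dimension is annihilated by a polynomial outside $\mathfrak p$. On the graph, this polynomial is a nonzero analytic function of $\theta$, and vanishes only on a null set. We have shown the following.

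\begin{lemma}\label{le:trdeg}
In $\Ralg$, the integer $\tau(\theta)$ equals the transcendence degree $\tau^*$ for almost every $\theta$.
\end{lemma}

\subsection{The common error}\label{sec:W}

Let $\pi(a,b)=(a,J^\top b)$. We claim that $\pi\cV=\cV_0$ almost everywhere. The inclusion $\pi\cV\subset\cV_0$ follows from \eqref{eq:local}, applied to the preimages under $\pi$ of the hulls built from $T$. By (F5), the points of $\cH_j$ at which $\pi|_{\cH_j}$ has rank at most $r$ are mapped into a definable set of dimension at most $r$. Hence \eqref{eq:taumin} gives $\dim\cV_0\leqslant\dim\pi\cV$ almost everywhere, which proves the claim.

The map $(a,c)\mapsto a-I^{-1}c$ has kernel $\{(a,Ia):a\in\R^d\}$, which lies in $\cV_0$ by \eqref{eq:contains}. Therefore, for almost every $\theta$,
\begin{align}\label{eq:rank}
\dim\{a-I^{-1}J^\top b:(a,b)\in\cV\}=\tau.
\end{align}

Fix $\theta$ satisfying \eqref{eq:contains} and \eqref{eq:rank}. Let $E\subset\R^m$ be the projection of $\cV$ on the second factor, and let $\cN=\{a:(a,0)\in\cV\}$. We say that the means \emph{identify} $\theta$ if $\cN=\{0\}$. By \eqref{eq:contains}, there is a linear map $L:E\to\R^d$ such that $(Le,e)\in\cV$ for all $e\in E$ and $L\Sigma Ja=a$ for all $a$. It is unique when $\cN=\{0\}$. Let $P$ be the projection on $E$ that is orthogonal for the inner product $\Sigma^{-1}$. For $\xi\sim N_m(0,\Sigma)$, define
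\begin{align}\label{eq:ZWS}
Z=I^{-1}J^\top\xi,\qquad W=LP\xi-Z,\qquad S=\xi-P\xi.
\end{align}
Here $\xi$ and $Z$ are the limits of $\sqrt n(\overline h-\eta(\theta))$ and $\sqrt n(\widehat\theta_n-\theta)$.

The vectors $P\xi$ and $S$ are independent. The columns of $\Sigma J$ lie in $E$, so $J^\top S=(\Sigma J)^\top\Sigma^{-1}S=0$. Thus $Z$ and $W$ are functions of $P\xi$. Moreover,
\begin{align*}
\Cov(W,J^\top\xi)=LP\Sigma J-I^{-1}J^\top\Sigma J=0.
\end{align*}
The support of $W$ is the subspace $\cW=\{Le-I^{-1}J^\top e:e\in E\}$, and $\cW+\cN$ is the space in \eqref{eq:rank}. This gives the next lemma.

\begin{lemma}\label{le:W}
For almost every $\theta$, the Gaussian vectors $Z$, $W$ and $S$ are independent and $\dim(\cW+\cN)=\tau$. If the means identify $\theta$, then $\Cov(W)$ has rank exactly $\tau$.
\end{lemma}

Further sample means can make $W$ smaller, but they cannot lower its rank.

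\section{Large sample properties}\label{sec:large}

In this section $\cC$ is an arbitrary closed-form family. We first rescale the set of candidates, then find the limit of the deficit, and finally show that the limiting set is invariant under translations along the hull.

\subsection{Rescaling the candidates}

For $x=(\vartheta,y)\in\R^{d+m}$ and $b\in\R^m$, put
\begin{align*}
A_\varepsilon(x,b)=\frac{\cC(y+\varepsilon b,\varepsilon)-\vartheta}{\varepsilon},
\qquad
g(x,\varepsilon)=\chi\!\left(\frac{\dist(\vartheta,\cC(y,\varepsilon))}{\varepsilon}\right).
\end{align*}
Here $\dist$ is Euclidean distance, equal to $\infty$ for the empty set, and $\chi(u)=u/(1+u)$ with $\chi(\infty)=1$. For $w=(a,b)$ we have $g(x+\varepsilon w,\varepsilon)=\chi(\dist(a,A_\varepsilon(x,b)))$. By (F1) and (F2), the limit
\begin{align*}
g_0(x,w)=\lim_{\varepsilon\downarrow0}g(x+\varepsilon w,\varepsilon)
\end{align*}
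exists everywhere and is definable. It is $1$-Lipschitz in $a$. The set $A(x,b)=\{a:g_0(x,(a,b))=0\}$ is therefore closed and definable, and
\begin{align}\label{eq:dist}
\lim_{\varepsilon\downarrow0}\dist(a,A_\varepsilon(x,b))=\dist(a,A(x,b)).
\end{align}
The inequality $\leqslant$ in \eqref{eq:dist} is the triangle inequality. For the converse, suppose that the limit is finite. Almost nearest points of $A_\varepsilon(x,b)$ then have a cluster point, and this point lies in $A(x,b)$ because the limit that defines $g_0$ exists.

If $\cC$ has $K$ members, then $A(x,b)$ has at most $K$ points. If $\cC$ has $k$ tuning parameters, the set $\{(\varepsilon,a):0<\varepsilon\leqslant1,\ a\in A_\varepsilon(x,b)\}$ has dimension at most $k+1$. Its closure contains $\{0\}\times A(x,b)$, which is disjoint from it. So (F4) gives $\dim A(x,b)\leqslant k$.

We also need to let $b$ vary with $\varepsilon$. Fix $x$. For each integer $i\geqslant1$, let $\varepsilon_i(w)$ be the supremum of those $\varepsilon\in(0,1]$ such that $|g(x+\varepsilon'w,\varepsilon')-g_0(x,w)|\leqslant1/i$ for all $\varepsilon'\leqslant\varepsilon$. The functions $\varepsilon_i$ are positive and definable. By (F3), all of them and $g_0(x,\cdot)$ are continuous at almost every $w$. At such a point, $g(x+\varepsilon w',\varepsilon)\to g_0(x,w)$ as $(w',\varepsilon)\to(w,0)$. Fubini's theorem and the Lipschitz property in $a$ now show that, for almost every $b$ and all $a$,
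\begin{align}\label{eq:cont}
\dist(a,A_\varepsilon(x,b'))\longrightarrow\dist(a,A(x,b))\qquad\text{as }(b',\varepsilon)\to(b,0).
\end{align}

\subsection{The limit of the deficit}

Take $x=\Phi(\theta)$ and $\varepsilon=n^{-1/2}$, and drop $x$ from the notation. Suppose that $\overline h=\eta(\theta)+\varepsilon b_n$, where $b_n\to b$ and $b$ satisfies \eqref{eq:cont}. Then $\sqrt n(\widehat\theta_n-\theta)\to z=I^{-1}J^\top b$. The deficit is the infimum over $A_\varepsilon(b_n)$ of
\begin{align*}
Q_n(a)=2\{l_n(\widehat\theta_n)-l_n(\theta+\varepsilon a)\}.
\end{align*}
These convex functions converge locally uniformly to $\|a-z\|^2$. By \eqref{eq:cont}, each point of $A(b)$ is a limit of points of $A_\varepsilon(b_n)$. Conversely, points $a_n\in A_\varepsilon(b_n)$ at which $Q_n$ stays bounded are themselves bounded, by convexity, and their cluster points lie in $A(b)$. Hence $\Delta_n\to\inf_{a\in A(b)}\|a-z\|^2$.

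The vector $\xi$ has a density. The central limit theorem and Skorokhod's representation therefore give, for every $\theta$,
\begin{align}\label{eq:limit}
\Delta_n\stackrel{\mathscr D}{\longrightarrow}\Delta=\inf_{a\in A(\xi)}\|a-Z\|^2\qquad\text{in }[0,\infty].
\end{align}

\subsection{Invariance along the hull}

Let $\varphi:O\to\cH_j$ be a definable $C^1$ parametrization, with $O\subset\R^q$ open. Write $f_\varepsilon(s,w)=g(\varphi(s)+\varepsilon w,\varepsilon)$ and $f_0(s,w)=g_0(\varphi(s),w)$. For fixed $e\in\R^q$ we have the identity
\begin{align*}
f_\varepsilon(s+\varepsilon e,w)=f_\varepsilon(s,w+u_\varepsilon(s)),
\qquad
u_\varepsilon(s)=\frac{\varphi(s+\varepsilon e)-\varphi(s)}{\varepsilon},
\end{align*}
and $u_\varepsilon(s)\to D\varphi(s)e$ locally uniformly. Let $\zeta$ be continuous with compact support in $O\times\R^{d+m}$. Integrating the identity against $\zeta$ and translating the variables gives, for small $\varepsilon$,
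\begin{align*}
\iint f_\varepsilon(s,w)\,\zeta(s-\varepsilon e,w)\,{\rm d}s\,{\rm d}w
=\iint f_\varepsilon(s,w)\,\zeta(s,w-u_\varepsilon(s))\,{\rm d}s\,{\rm d}w.
\end{align*}
By dominated convergence, $f_0(s,w+D\varphi(s)e)=f_0(s,w)$ for almost every $(s,w)$. We apply this to all rational $e$, and use the continuity of translations in $L^1_{\rm loc}$. It follows that almost every point $x$ of $\cH_j$ has the property
\begin{align}\label{eq:inv}
\text{for every $u$ tangent to $\cH_j$ at $x$,}\qquad g_0(x,w+u)=g_0(x,w)\ \text{ for almost every }w.
\end{align}

This alone says nothing about the model, which is null in $\cH_j$ when $\tau\geqslant1$. But the set $\{w:g_0(x,w+u)\neq g_0(x,w)\}$ is definable, so it is null exactly when its interior is empty. Thus \eqref{eq:inv} is a first-order condition on $x$. The points of $\cH_j$ where it fails form a definable set that is null in $\cH_j$, and by (F3) this set has smaller dimension. Now \eqref{eq:hull} shows that \eqref{eq:inv} holds at $x=\Phi(\theta)$ for almost every $\theta\in\Theta_j$.

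Fix such a $\theta$. By \eqref{eq:dist} and continuity in $a$, property \eqref{eq:inv} says that, for every $(u,v)\in\cV$,
\begin{align}\label{eq:shift}
A(b+v)=A(b)+u\qquad\text{for almost every }b.
\end{align}
Take first $v=0$ and $u$ in a countable dense subset of $\cN$. Since $A(b)$ is closed, $A(b)+\cN=A(b)$ for almost every $b$.

Take next $v\in E$ and $u=Lv$. Write $b=s+e_0$ and $v=e-e_0$, with $s\in\ker P$ and $e_0,e\in E$. By Fubini's theorem there is an $e_0$ for which \eqref{eq:shift} holds for almost every $(s,e)$. Put $B(s)=A(s+e_0)-Le_0$. Then $A(s+e)=B(s)+Le$ almost everywhere, that is,
\begin{align}\label{eq:split}
A(\xi)=B(S)+LP\xi\qquad\text{almost surely}.
\end{align}
Substituting \eqref{eq:split} in \eqref{eq:limit} and using Lemma~\ref{le:W} proves our main tool.

\begin{theorem}[Convolution theorem for closed forms]\label{th:conv}
In the setting of Section~\ref{sec:families}, let $\cC$ be any closed-form family. For almost every $\theta$ there are closed definable sets $B(s)\subset\R^d$, $s\in\ker P$, such that
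\begin{align*}
\Delta_n\stackrel{\mathscr D}{\longrightarrow}\Delta=\inf_{c\in B(S)}\|W+c\|^2,
\end{align*}
where $W$ and $S$ are the independent Gaussian vectors in \eqref{eq:ZWS}, which do not depend on $\cC$. Almost surely, $B(S)+\cN=B(S)$. If $\cC$ has $k$ tuning parameters, then $\dim B(s)\leqslant k$. If $\cC$ has $K$ members, then $B(s)$ has at most $K$ points.
\end{theorem}

\begin{remark}
The exceptional null set depends on $\cC$ and cannot be removed. The linearization of $\mu^{-1}$ at $\mu(\theta_0)$, evaluated at $\overline T$, is a closed form that is efficient at $\theta_0$.
\end{remark}

\section{Likelihood selection: Continuous tuning parameters}\label{sec:dim}

Suppose that $\cC$ has $k<\tau$ tuning parameters, and fix $s$ with $B(s)+\cN=B(s)$. If $\PP(-W\in B(s))>0$, the definable set $B(s)\cap\cW$ has nonempty interior in $\cW$. Then $B(s)$ contains a nonempty open subset of $\cW+\cN$. By Lemma~\ref{le:W} this space has dimension $\tau$, which contradicts $\dim B(s)\leqslant k$. Since $B(s)$ is closed and $W$ is independent of $S$, we conclude that $\Delta>0$ almost surely.

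Now let $\widetilde\theta_n$ be any estimator with values in $\cC_n$. There is a constant $C$ such that, for each $\delta>0$ and with probability tending to one, $\sqrt n|\widetilde\theta_n-\widehat\theta_n|\leqslant\delta$ implies $\Delta_n\leqslant C\delta^2$. The upper limit of the probability of this event is at most $\PP(\Delta\leqslant C\delta^2)$, which tends to zero with $\delta$.

For the converse we work in $\Ralg$, and use the set $\mathcal Y$ of dimension $d+\tau^*$ that contains the graph of $\mu$. Let $\mathcal Y_c=\{\vartheta:(\vartheta,c)\in\mathcal Y\}$. By (F4), the points $c\in\R^d$ with $\dim\mathcal Y_c>\tau^*$ lie in a closed semialgebraic set $R$ of dimension less than $d$. Take as candidates the set $\mathcal Y_{\overline T}$ if $\overline T\notin R$, and one arbitrary fixed point otherwise. This family has $\tau^*$ tuning parameters. It contains $\widehat\theta_n$ whenever $\overline T$ belongs to the open set $\mu(\Theta)\setminus R$, and $\mu(\theta)$ belongs to this set for almost every $\theta$. We have proved the following theorem.

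\begin{theorem}[Number of tuning parameters]\label{th:dim}
Assume the setting of Section~\ref{sec:families}.
\begin{enumerate}
\item[(i)] Let $\cC$ have $k$ tuning parameters. For almost every $\theta$ with $\tau(\theta)>k$, every estimator $\widetilde\theta_n\in\cC_n$ satisfies
\begin{align*}
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ P_\theta\big(\sqrt n\,|\widetilde\theta_n-\widehat\theta_n|\leqslant\delta\big)=0.
\end{align*}
In particular, $\widetilde\theta_n$ is not efficient at $\theta$.
\item[(ii)] In $\Ralg$ there is a family with $\tau^*$ tuning parameters from which likelihood selection returns $\widehat\theta_n$ with probability tending to one, for almost every $\theta$.
\end{enumerate}
For algebraic formulas, the least number of tuning parameters that allows efficiency almost everywhere is therefore the transcendence degree of $\R(\theta,\mu(\theta))$ over $\R(\theta)$.
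\end{theorem}

\begin{remark}
This number can be as large as $d$, or much smaller. For the Dirichlet family with $d\geqslant2$ shapes, including the beta family, $\tau^*=d$. Here $\mu_j=\psi(\alpha_j)-\psi(\alpha_0)$, where $\psi$ is the digamma function and $\alpha_0=\sum_j\alpha_j$. In a nonzero polynomial relation between $\alpha$ and $\mu$, replace $\alpha$ by $c\alpha$ and let $c\to\infty$. The terms of top degree in $\alpha$ give a nonzero relation between $\alpha$ and the functions $\log(\alpha_j/\alpha_0)$. This is impossible, since analytic continuation around $\{\alpha_j=0\}$ adds $2\pi i$ to the $j$th logarithm only. For the Wishart family with unknown scale matrix and degrees of freedom, $\tau^*=1$ in every dimension. The mean matrix is rational in the natural parameter, while the mean log-determinant grows logarithmically with the scale.
\end{remark}

\section{Likelihood selection: Finite grids}\label{sec:grid}

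Let $\cC$ have $K$ members. If $\cN\neq\{0\}$, a finite set that is invariant under $\cN$ is empty, so $\Delta=\infty$. In that case no candidate is $\sqrt n$-consistent. Suppose then that the means identify $\theta$, and define the optimal quantization error
\begin{align*}
e_K(\theta)=\inf_{c_1,\ldots,c_K\in\R^d}\ \E\Big[\min_{1\leqslant i\leqslant K}\|W+c_i\|^2\Big].
\end{align*}
Conditioning on $S$ in Theorem~\ref{th:conv} gives $\E[\Delta]\geqslant e_K(\theta)$.

\subsection{Attaining the bound}

Since a closed form can be efficient at a single point, sharpness has to be shown on large sets of parameters. Let $\Theta'$ be a set of finite measure on which the means identify the parameter, and let $\delta>0$. We discard the null sets of Section~\ref{sec:hull}.

Fix $\theta_0\in\Theta'\cap\Theta_j$, and let $E_0$, $L_0$ and $P_0$ be the objects of Section~\ref{sec:W} at $\theta_0$. The map $(\vartheta,y)\mapsto P_0y$ from $\cH_j$ to $E_0$ has an invertible differential at $\Phi(\theta_0)$, because $\cN=\{0\}$. So it has a definable $C^1$ local inverse. Let $F(y)$ be the $\vartheta$-component of this inverse at $P_0y$. Then
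\begin{align*}
DF(\eta(\theta_0))=L_0P_0,
\qquad
F(\eta(\theta))=\theta\quad\text{for }\theta\in\Theta_j\text{ near }\theta_0.
\end{align*}
Choose $c_1,\ldots,c_K$ that attain $e_K(\theta_0)$ to within $\delta/2$, and take the candidates
\begin{align}\label{eq:optimal}
F(\overline h)+c_i/\sqrt n,\qquad i=1,\ldots,K.
\end{align}
For $\theta\in\Theta_j$ near $\theta_0$, the delta method gives $\Delta=\min_i\|DF(\eta(\theta))\xi-Z+c_i\|^2$. The mean of this variable is continuous in $\theta$. So is $e_K$ on $\Theta'\cap\Theta_j$, because $\cV$, and hence $\Cov(W)$, varies continuously there. Thus $\E[\Delta]\leqslant e_K(\theta)+\delta$ on a relative neighbourhood of $\theta_0$ in $\Theta'\cap\Theta_j$.

Countably many such neighbourhoods cover $\Theta'$. By inner regularity, there are finitely many disjoint compact sets, each inside one neighbourhood, that cover $\Theta'$ up to measure $\delta$. Their images under $\eta$ are disjoint and compact. They therefore have disjoint neighbourhoods that are finite unions of open balls, each within the domain of the corresponding $F$. When $\overline h$ lies in one of these, we use the corresponding candidates \eqref{eq:optimal}, and otherwise we use a fixed point. This defines a single closed-form family with $K$ members.

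\subsection{The size of the bound}

Let $\tau\geqslant1$, and let $v=v(\theta)>0$ be the geometric mean of the $\tau$ nonzero eigenvalues of $I\Cov(W)$. We work in $\cW$ with the norm $\|\cdot\|$, since projecting the points $c_i$ on $\cW$ can only reduce the error. Let $c(W)$ be the best of the $K$ points, and let $H$ denote differential entropy. Shannon's lower bound reads
\begin{align*}
\log K\geqslant H(W)-H(W+c(W))\geqslant\frac\tau2\log\frac{\tau v}{\E\|W+c(W)\|^2}.
\end{align*}
Hence $e_K\geqslant\tau vK^{-2/\tau}$.

Zador's theorem \citep[Theorem 6.2]{GL} concerns a density $f$ on $\R^\tau$ with a finite moment of order greater than two. It states that $K^{2/\tau}$ times the optimal mean squared quantization error tends to $q_\tau(\int f^{\tau/(\tau+2)})^{(\tau+2)/\tau}$. The constant $q_\tau>0$ is the limit for the uniform law on the unit cube, with $q_1=1/12$ and $q_2=5/(18\sqrt3)$. Evaluating the integral for the density of $W$ completes the proof of the next theorem.

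\begin{theorem}[Optimal selection among $K$ closed forms]\label{th:grid}
Assume the setting of Section~\ref{sec:families}, and fix $K\geqslant1$.
\begin{enumerate}
\item[(i)] Let $\cC$ have $K$ members. For almost every $\theta$, the limiting deficit satisfies $\E[\Delta]\geqslant e_K(\theta)$ if the means identify $\theta$, and $\Delta=\infty$ almost surely otherwise.
\item[(ii)] Let $\delta>0$, and let the means identify the parameter on a set $\Theta'$ of finite measure. Some family with $K$ members, based on the same means, satisfies $\E[\Delta]\leqslant e_K(\theta)+\delta$ for all $\theta\in\Theta'$ outside a set of measure at most $\delta$.
\item[(iii)] For almost every identified $\theta$ with $\tau\geqslant1$,
\begin{align*}
e_K(\theta)\geqslant\tau\,v\,K^{-2/\tau}
\qquad\text{and}\qquad
\lim_{K\to\infty}K^{2/\tau}e_K(\theta)=2\pi q_\tau\left(1+\frac2\tau\right)^{1+\tau/2}v.
\end{align*}
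\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) also covers sequential searches. A procedure that performs finitely many closed-form operations and at most $N$ binary comparisons of likelihood values has at most $2^N$ possible closed-form outputs. The bound applies to it with $K=2^N$.
\end{remark}

\section{Application to the multivariate gamma distribution}\label{sec:gamma}

Let $p\geqslant2$ and $X_j=G_1+\cdots+G_j$ for $j=1,\ldots,p$, where the $G_j\sim{\rm Gamma}(\alpha_j,\gamma)$ are independent and $\gamma$ is the rate. McKay's distribution is the case $p=2$. This is an exponential family with $d=p+1$, $\theta=(\alpha_1,\ldots,\alpha_p,\gamma)^\top$ and $T=(\log G_1,\ldots,\log G_p,-X_p)^\top$. Its mean-value map is
\begin{align}\label{eq:mu}
\mu_j=\psi(\alpha_j)-\log\gamma\quad(j\leqslant p),\qquad\mu_{p+1}=-\frac{\alpha_1+\cdots+\alpha_p}{\gamma}.
\end{align}

\subsection{Computing the number of tuning parameters}

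The last equation in \eqref{eq:mu} is algebraic, so $\tau\leqslant p$ by \eqref{eq:taumin}. Semialgebraic sets are definable in $\Rexp$, so it is enough to prove the reverse inequality in $\Rexp$.

We use the following consequence of Wilkie's theorem \citep[see][]{JW}. Outside a finite set, an $\Rexp$-definable function $f_1$ of one variable $x$ is locally a component of a solution $(f_1,\ldots,f_r)$ of $r$ polynomial equations in $x,{\rm e}^x,f_1,{\rm e}^{f_1},\ldots,f_r,{\rm e}^{f_r}$, whose Jacobian with respect to $(f_1,\ldots,f_r)$ is nonzero. Such a solution is analytic. The field generated by these $2r+2$ functions is closed under differentiation and has finite transcendence degree. So $f_1$ satisfies an algebraic differential equation. By the theorem of \cite{Holder}, the gamma function satisfies no such equation, and hence neither does $\psi$. It follows that $f_1$ and $\psi$ agree only on a null set.

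A definable null subset of $\R^2$ is a finite union of points, vertical intervals and graphs of definable functions. It therefore contains $(\alpha,\psi(\alpha))$ only for a null set of $\alpha$.

Now let $M\subset\R^{2p+1}$ be definable and null. The points of $\R^2$ over which the section of $M$ is not null form a definable null set. So the section of $M$ over $(\alpha_1,\psi(\alpha_1))$ is null for almost every $\alpha_1$. Repeating this argument $p$ times and using Fubini's theorem, we get
\begin{align}\label{eq:generic}
(\alpha_1,\psi(\alpha_1),\ldots,\alpha_p,\psi(\alpha_p),\gamma)\notin M\qquad\text{for almost every }\theta.
\end{align}
By \eqref{eq:mu}, the point in \eqref{eq:generic} is a definable function of $(\theta,\mu(\theta))$. Under this function, a definable set of dimension less than $d+p=2p+1$ has a null image. Such a set thus contains $(\theta,\mu(\theta))$ only for a null set of $\theta$, and $\tau\geqslant p$. Together with Theorems~\ref{th:dim} and~\ref{th:grid}, this gives the following result.

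\begin{theorem}[Multivariate gamma distribution]\label{th:tau}
For the $p$-variate gamma distribution, $\tau=p$ almost everywhere, both in $\Ralg$ and in $\Rexp$. In either structure, let a closed-form family use sample means with finite variance on an open set of parameters. At almost every point of that set the following hold.
\begin{enumerate}
\item[(i)] If the family has fewer than $p$ tuning parameters, no estimator selected from it is efficient.
\item[(ii)] If it has $K$ members and the means identify the parameter, then $\E[\Delta]\geqslant p\,v\,K^{-2/p}>0$. For McKay's distribution the sharp bound satisfies $e_K\sim20\pi v/(9\sqrt3\,K)$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

For the $625$ grid points suggested by \cite{VS}, the factor $K^{-2/p}$ is $0.0016$ when $p=2$, but about $0.28$ when $p=10$.

\begin{remark}
In part (i), the tuning parameters may be replaced by arbitrary statistics, such as values of special functions. An efficient formula thus needs at least $p$ such values. The one-step estimator $\widetilde\theta+\widehat I^{-1}\{\overline T-\mu(\widetilde\theta)\}$, where $\widetilde\theta$ is a moment estimator and $\widehat I$ is the sample covariance matrix of $T$, is efficient and uses exactly $p$ values of the digamma function.
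\end{remark}

\begin{remark}
The vector $W$ can be explicit. For $p=2$, the estimator of \cite{Nawa} is a rational function $F$ of the means of $T$, $X_1/X_2$ and $(X_1/X_2)\log(G_1/G_2)$, and $F(\eta(\theta))=\theta$. Here $m=5=d+\tau\leqslant\dim\cV$, so \eqref{eq:local} shows that $\cV$ is the graph of $DF$. Hence $S=0$, and $W$ is the limit of $\sqrt n\{F(\overline h)-\widehat\theta_n\}$. With these five means, the best possible selection amounts to quantizing the difference between that estimator and ML.
\end{remark}

\subsection{Obtaining the ML estimator from the family of Vila and Saulo}

The first family of \cite{VS} comes from the transformations $g_j(x)=\exp(r_jx)-1$, with $(r_1,r_2)=(r,s)$ when $p=2$. Put $\rho(x)=(1+x)\log(1+x)$ and $\lambda(x)=\log\log(1+x)$, so that $\rho\lambda'=1$. Let
\begin{align*}
\sigma_j=\frac{\alpha_j-1}{G_j}-\frac{\alpha_{j+1}-1}{G_{j+1}}\quad(j<p),
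\qquad
\sigma_p=\frac{\alpha_p-1}{G_p}-\gamma,
\qquad
\gamma=\frac{\alpha_1+\cdots+\alpha_p}{\overline{X_p}}.
\end{align*}
Define the following affine functions of $\alpha=(\alpha_1,\ldots,\alpha_p)^\top$:
\begin{align*}
U_j=1+\overline{\lambda(X_j)\{\rho'(X_j)+\rho(X_j)\sigma_j\}},
\qquad
V_j=\overline{\rho'(X_j)+\rho(X_j)\sigma_j}.
\end{align*}
The transformed likelihood equations of Vila and Saulo can then be written as
\begin{align}\label{eq:pencil}
U_j(\alpha)-\log(r_j)\,V_j(\alpha)=0,\qquad j=1,\ldots,p.
\end{align}
When this linear system is nonsingular, its solution and the above value of $\gamma$ form their estimator $\widetilde\theta(r)$. It is rational in finitely many sample means and in the $p$ numbers $\log r_j$. These means have finite variance when $\alpha_2,\ldots,\alpha_p>2$, but we need no moment condition in this subsection.

Let $x$ denote the sample and $\nabla$ the gradient in $\alpha$, and put
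\begin{align*}
D(x,\alpha)=V_1\cdots V_p\,\det\big(V_j\nabla U_j-U_j\nabla V_j\big)_{j=1}^p.
\end{align*}
The ML estimate $(\widehat\alpha,\widehat\gamma)$ satisfies the above equation for $\gamma$. If $D(x,\widehat\alpha)\neq0$, then $\widehat\alpha$ solves \eqref{eq:pencil} for exactly one $r$, namely
\begin{align}\label{eq:rhat}
\widehat r_j=\exp\{U_j(\widehat\alpha)/V_j(\widehat\alpha)\},
\end{align}
and the system is nonsingular at $\widehat r$. We fix $n\geqslant2$ and show that $D(x,\widehat\alpha)\neq0$ for almost every sample.

First, $D$ is not identically zero. Take a sample in which $X_2,\ldots,X_p$ are constant and $X_1$ is not. For $j\geqslant2$ we have $U_j=1+\lambda(X_j)V_j$, so the $j$th row of the determinant is $-\nabla V_j$. The functions $U_1$ and $V_1$ depend only on $(\alpha_1,\alpha_2)$, with gradients
\begin{align*}
\nabla U_1=\big(\overline{\lambda\rho/G_1},\,-\overline{\lambda\rho/G_2}\big),
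\qquad
\nabla V_1=\big(\overline{\rho/G_1},\,-\overline{\rho/G_2}\big),
\end{align*}
where $\rho$ and $\lambda$ are evaluated at $X_1$. In this sample, both $\lambda$ and $G_1/G_2$ increase strictly with $X_1$. The average of $\lambda$ with weights $\rho/G_2$ thus exceeds its average with weights $\rho/G_1$, and the two gradients are independent. Consequently $(U_1,V_1)$ takes every value in $\R^2$, and we can choose $\alpha$ so that the first row is $(1,0,\ldots,0)$.

Let $a$ be orthogonal to all the rows, and put $c=\sum_ja_j/\overline{X_p}$. Then $a_1=0$ and $a_j=c\,\omega_j$ for $j\geqslant2$, where $\omega_j$ is the sample harmonic mean of $G_j$. Hence $c\,\overline{X_p}=c\sum_{j\geqslant2}\omega_j$. But $\sum_{j\geqslant2}\omega_j\leqslant\overline{X_p}-\overline{G_1}$, so $c=0$ and $a=0$. The determinant is therefore nonzero, and no $V_j$ vanishes identically. Since $D$ is a product of nonzero analytic functions on a connected domain, its zero set has empty interior.

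Second, let $\mathcal X$ be the set of samples whose observations are not all equal. It is open and connected, because the removed diagonal has codimension $(n-1)p\geqslant2$. By the inequality of arithmetic and geometric means, $\overline T$ maps $\mathcal X$ into
\begin{align*}
\mathcal M=\big\{y\in\R^{p+1}:{\rm e}^{y_1}+\cdots+{\rm e}^{y_p}<-y_{p+1}\big\}.
\end{align*}
The map is onto, as one sees by spreading two values of $G_1$ while keeping their product fixed. The set $\mathcal M$ is the interior of the convex support of $T$, so it is the range of $\mu$ on $(0,\infty)^{p+1}$ \citep[Chapter 9]{BN}. Thus the ML estimate exists, is unique and is analytic on $\mathcal X$.

Suppose that $D(x,\widehat\alpha(x))=0$ throughout $\mathcal X$, and consider the $\Rexp$-definable set
\begin{align*}
M=\big\{(y,\alpha)\in\mathcal M\times\R^p:\ D(x,\alpha)=0\text{ for all }x\in\mathcal X\text{ with }\overline T(x)=y\big\}.
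\end{align*}
Its interior is empty, since otherwise $D$ would vanish on a nonempty open set. So $\dim M<2p+1$. On the other hand, $(\mu(\theta),\alpha)\in M$ for every $\theta$, and $\gamma$ is a rational function of this point by \eqref{eq:mu}. The graph of $\mu$ then lies in a definable set of dimension less than $d+p$, which contradicts Theorem~\ref{th:tau}. Hence the analytic function $D(x,\widehat\alpha(x))$ vanishes only on a null subset of $\mathcal X$, and we obtain our last theorem.

\begin{theorem}[Exact recovery of the ML estimate]\label{th:exact}
Let $p\geqslant2$ and $n\geqslant2$. For Lebesgue almost every sample, the function $r\mapsto l_n(\widetilde\theta(r))$ has a unique maximizer among those $r\in(0,\infty)^p$ at which $\widetilde\theta(r)$ is defined. This maximizer is given by \eqref{eq:rhat}, and
\begin{align*}
\widetilde\theta(\widehat r)=\widehat\theta_n.
\end{align*}
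In particular, this identity holds almost surely under every parameter value.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

In an exponential family, closed-form estimators built from the same identifying sample means share a Gaussian error of rank $\tau$ at almost every parameter value. Likelihood selection can only quantize this error. Removing it takes at least $\tau$ tuning parameters, and the best choice of $K$ candidates leaves a mean deficit of order $K^{-2/\tau}$ when $\tau\geqslant1$. For McKay's distribution $\tau=2$. The first family of Vila and Saulo therefore has the smallest possible number of tuning parameters. Its unrestricted profile is the ML estimator itself, while every fixed grid is inefficient at almost every parameter value with $\alpha_2>2$.

Our lower bounds assume a fixed finite set of sample means with finite variance, and the quantization bound assumes that $K$ does not depend on $n$. They allow arbitrary transformations of the data on a finite grid. They do not cover a continuous tuning parameter that generates infinitely many different sample means, as the exponent in the second family of \cite{VS} does when it is not restricted to a grid.

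\end{document}
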